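# EXACT TRAINING OF DEEP SPLINE NETWORKS OF UNRESTRICTED SIZE UNDER AN ℓ∞-LIPSCHITZ BOUND IS UNDECIDABLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Representer theorems reduce the learning of activation functions to a finite problem once the architecture is fixed. We show that no effective reduction exists when depth and widths are free as well. We consider scalar-valued networks with learnable pointwise activations, regularized by the layerwise product bound on their $\ell_\infty$-Lipschitz constant. An activation is charged its Lipschitz constant, or any larger cost that equals one on shifted absolute values. For every Turing machine, we construct a fixed finite set of data points and encode the machine's input in the labels. If the machine accepts, the infimum of the bound over interpolating networks is 1 and is attained. If it runs forever, the infimum is 1 and is not attained. If it rejects, the infimum exceeds 1. Hence, on one fixed set of points, it is undecidable whether rational labels can be interpolated with bound 1, whether they can be approximated arbitrarily well with bound 1, and whether an optimal network exists. No computable function bounds the number of knots needed at the optimum. These results concern exact answers: for the Lipschitz cost, the least fitting error remains computable to any prescribed accuracy.

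***Index Terms***— Deep spline, Lipschitz regularity, learned activations, representer theorem, undecidability.

## 1. INTRODUCTION

A common way to learn from samples $(\boldsymbol x_m,y_m)\in\mathbb R^d\times\mathbb R$ is to solve

$$\inf_f\ \sum_{m=1}^M\big(f(\boldsymbol x_m)-y_m\big)^2+\lambda\,C(f),\tag{1}$$

where $C$ measures the regularity of $f$. For kernel methods, the representer theorem [1] bounds the size of a solution in terms of $M$ and thereby turns (1) into a finite computation.

Unser obtained a counterpart for deep networks: under a second-order total-variation penalty, optimal activations can be taken to be linear splines [2]. Aziznejad and Unser then bounded the Lipschitz constant of a network by a product of layerwise costs [3]. They proved that, if their training problem has a solution, then it has one with at most $M$ knots per neuron. Existence for a fixed architecture was settled in [4], where the product bound was also extended to every $\ell_p$-norm. Later representer theorems leave the widths free at a fixed depth [5, 6, 7].

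A related question is which functions remain within reach when the product bound is set to one. With spectral norms, deep spline networks approximate all 1-Lipschitz maps [8], as do ReLU networks [9]. The same holds for scalar functions in the $\ell_\infty$ setting if sorting activations are allowed [10]. In these cases, one decides whether data can be approximated by comparing pairs of samples. For pointwise activations, Neumayer *et al.* showed that splines with three pieces are as expressive as any other choice [11]. Zhang *et al.* showed that, in the $\ell_\infty$ setting, they miss even the maximum of two variables [12]. To our knowledge, the approximable class has not been characterized.

In this paper, we prove that, for the $\ell_\infty$ bound and free architectures, there is neither a representer theorem with a computable size bound nor a decidable test of approximability. The assumption on the cost of an activation is that it dominates the Lipschitz constant and equals one on shifted absolute values. Theorem 1 matches the three outcomes of an arbitrary computation with three outcomes of training. The data points are fixed, and only the labels change.

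Training a prescribed architecture is known to be NP-hard [13] and $\exists\mathbb R$-complete [14]. The earlier impossibility results that we know of rely on prescribed recurrent architectures [15], sinusoidal activations [16], or inexact access to real data [17]. Here, the data are rational, the learner chooses the network, and activations with one knot suffice.

Our proof uses several known ideas. Iterated convex hulls describe norm-bounded networks in [7, 18], and the observation that a saturated bound forces slopes to be preserved comes from [10]. The passage from Turing machines to affine maps follows [19, 20, 21], and the use of a parabola to neutralize convex combinations appears in [22]. The new step is Section 3, which forces every admissible network, and every limit of such networks, to carry out prescribed matrix products.

## 2. MATHEMATICAL DESCRIPTION

### 2.1. Notations and Definitions

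A network is a finite composition $f=\mathbf f_L\circ\cdots\circ\mathbf f_1:\mathbb R^d\to\mathbb R$ of layers

$$\mathbf f_\ell(\boldsymbol x)=\big(\sigma_{n,\ell}(\mathbf w_{n,\ell}^T\boldsymbol x)\big)_{n=1}^{N_\ell}.$$

Biases are absorbed in the activations $\sigma_{n,\ell}:\mathbb R\to\mathbb R$. A layer is *nonlinear* if one of its activations is not affine. A *fold* is an activation $t\mapsto|t-\tau|+b$. On any bounded set, the identity coincides with a fold.

A cost $\nu$ on activations, with values in $[0,\infty]$, is *admissible* if $\nu(\sigma)\ge\mathrm{Lip}(\sigma)$ for all $\sigma$ and $\nu(\sigma)=1$ for every fold. We fix such a cost, allow all activations of finite cost, and set

$$C(f)=\prod_{\ell=1}^L\ \max_n\ \nu(\sigma_{n,\ell})\,\|\mathbf w_{n,\ell}\|_1.\tag{2}$$

This number depends on the parameters of the network and bounds its Lipschitz constant for the $\ell_\infty$-norm. It has the form of the bound in [4, Theorem 1] for $p=\infty$.

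The choice $\nu=\mathrm{Lip}$ covers the $\infty$-norm-constrained networks of [11, 12]. A sparsity-promoting admissible choice is

$$\nu(\sigma)=\tfrac12\mathrm{TV}^{(2)}(\sigma)+\tfrac12\,|\sigma'(+\infty)+\sigma'(-\infty)|,$$

where $\mathrm{TV}^{(2)}(\sigma)$ is the total variation of $\sigma'$. It equals $|b_2|+\|\mathbf a\|_1$ for the spline $b_1+b_2t+\sum_ia_i|t-\tau_i|$. Modulo constants, it is within a factor of 3 of the $\mathrm{BV}^{(2)}$-norm of [3]. That norm itself is not admissible, since it charges 3 for the absolute value.

### 2.2. Learning the Architecture

All infima below range over networks of every depth and width. Besides (1), we study the interpolation problem

$$C^*(\boldsymbol y)=\inf\{C(f):f(\boldsymbol x_m)=y_m,\ m=1,\dots,M\}.\tag{3}$$

The *profile* of $f$ is the vector $(f(\boldsymbol x_m))_{m=1}^M$. Scalar functions act on profiles entrywise. By linear interpolation, $z=\varphi(g)$ for some 1-Lipschitz $\varphi$ if and only if

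$$|z_m-z_{m'}|\le|g_m-g_{m'}|\quad\text{for all }m,m'.\tag{4}$$

We define

$$\begin{aligned}\mathcal B_0&=\{(\mathbf w^T\boldsymbol x_m+b)_m:\|\mathbf w\|_1\le1,\ b\in\mathbb R\},\\ \mathcal B_L&=\mathrm{conv}\{\varphi(g):g\in\mathcal B_{L-1},\ \mathrm{Lip}(\varphi)\le1\},\end{aligned}$$

and let $\mathcal B_\infty$ be the closure of their union. These sets are nested, convex, symmetric, invariant under the addition of constants, and compact modulo constants. The set $\mathcal B_\infty$ is stable under 1-Lipschitz functions, and its elements satisfy

$$|z_m-z_{m'}|\le\|\boldsymbol x_m-\boldsymbol x_{m'}\|_\infty.\tag{5}$$

By convention, $\infty-1=\infty$, and sets with a negative depth index are empty.

**Lemma 1.** *Let $c>0$. If $C(f)\le c$ and $f$ has at most $L$ nonlinear layers, then its profile lies in $c\mathcal B_L$. Conversely, if $\nu=\mathrm{Lip}$ and $L<\infty$, then every element of $\mathcal B_L$ is the profile of a network with $C\le1$.*

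*Proof.* If $C(f)=0$, then $f$ is constant. Otherwise, let $c_\ell>0$ be the product of the first $\ell$ factors in (2). Suppose that the inputs of layer $\ell$ have profiles in $c_{\ell-1}\mathcal B_i$, as is the case for $\ell=1$ and $i=0$. A neuron of this layer has the profile $\sigma(c_{\ell-1}\|\mathbf w\|_1g)$ with $g\in\mathcal B_i$. This equals $c_\ell\varphi(g)$ for a 1-Lipschitz $\varphi$. It lies in $c_\ell\mathcal B_{i+1}$, and in $c_\ell\mathcal B_i$ if $\sigma$ is affine. For the converse, expand the recursion into a tree and use the convex coefficients as weights. □

## 3. SIMULATION OF MATRIX PRODUCTS

Let $k,J\ge2$ and let $\Delta\subset\mathbb R^k$ be the probability simplex. Fix a rational $u_0\in\Delta$ and rational matrices $A_1,\dots,A_J$ that map $\Delta$ into itself. Set

$$\mathcal O_L=\{A_{j_1}\cdots A_{j_n}u_0:\ 0\le n\le L,\ j_1,\dots,j_n<J\},$$

and let $\mathcal O_\infty$ be the closure of their union. The last matrix $A_J$ serves as a readout.

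Our samples come in pairs whose labels differ by exactly their distance. Such a pair behaves like a rigid rod that each neuron places on the real line. Weights average the placements, while activations fold the line. Long overlapping rods cannot be moved relative to one another by an activation, so their offsets store a vector. A short rod can be reversed only when it lies outside all the long ones, which provides a test on that vector.

### 3.1. The Data

There are $2k+1$ long rods, called *bars* and numbered from $0$, and $J$ short rods, called *keys*. Each rod consists of two samples, its tail and its head. Thus, $M=4k+2J+2$.

Given a *pattern* $s\in\{\pm1\}^J$ and vectors $\xi\in\mathbb R^{2k}$ and $a\in\mathbb R^J$, we put $\xi_0=0$ and define the profile $Z(s,\xi,a)$ as follows.

| | tail | head |
|---|---|---|
| bar $i$ | $2k\xi_i$ | $2k\xi_i+10k$ |
| key $j$ | $(1-s_j)/2-a_j$ | $(1+s_j)/2-a_j$ |

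Key $j$ covers the interval $[-a_j,1-a_j]$ with orientation $s_j$. For $\alpha,\beta\in\mathbb R^k$, we write

$$Z_s(\alpha,\beta,a)=\begin{cases}Z(s,(\alpha,\beta),a),&s_1\cdots s_J=1\\ Z(s,(\beta,\alpha),a),&s_1\cdots s_J=-1.\end{cases}$$

We call $\alpha$ the input register and $\beta$ the output register. Reversing one key exchanges their roles. The sum of the entries of a vector $\alpha$ is denoted by $\Sigma\alpha$.

Let $o=(1,\dots,1)$, and let $s^j$ be $s$ with its $j$th sign changed. We introduce the following *transitions*:

- $(o,j)$ with the matrix $A_j$, for $j\le J$;
- $(o^j,j)$ with the identity matrix, for $j<J$.

A transition $(s,j)$ with matrix $A$ contributes the $k$ *generators*

$$Z_s\big(-\tfrac14e_i,\ \tfrac54Ae_i,\ \tfrac54e_j\big),\qquad i=1,\dots,k,\tag{6}$$

where $e_i$ and $e_j$ are canonical basis vectors. One more generator is the *seed* $Z_o(u_0,0,0)$. Let $\mathcal G$ be the set of these $d=(2J-1)k+1$ generators, and let $\mathcal G_s$ consist of those with pattern $s$.

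The point $\boldsymbol x_m\in\mathbb Q^d$ is the list of the values of the generators at sample $m$. Hence, $\mathcal B_0=\mathrm{conv}(\mathcal G\cup-\mathcal G)$ modulo constants. The labels are

$$\boldsymbol y(v)=Z_{o^J}(v,0,0),\qquad v\in\Delta.$$

### 3.2. Rigidity

In this subsection, profiles are taken modulo constants and normalized to vanish at the tail of bar 0. For any profile $z$, let $2k\,\xi_i(z)$ be its value at the tail of bar $i$, and let $\frac12-a_j(z)$ be the mean of its two values on key $j$. The maps $\xi$ and $a$ are affine.

The *defect* of a bar is $10k-(z_{\rm head}-z_{\rm tail})$. The defect of key $j$ relative to $s$ is $1-s_j(z_{\rm head}-z_{\rm tail})$. By (5), all defects are nonnegative on $\mathcal B_\infty$. Let $D_s$ be the sum of all defects and $D_*$ the sum over the bars only. We call $z\in\mathcal B_\infty$ *$s$-tight* if $D_s(z)=0$, in which case $z=Z(s,\xi(z),a(z))$.

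All bar tails and key samples are within distance $3k$ of the tail of bar 0. All bar heads are within distance $3k$ of its head. Therefore, (5) gives the following property.

**(P)** *If $z\in\mathcal B_\infty$ and bar 0 has defect less than 1, then $z\le3k$ at all bar tails and key samples, while $z>3k$ at all bar heads.*

For $0\le L\le\infty$, let $\mathcal H_s^L$ be the set of $s$-tight profiles $\varphi(g)$, where $\varphi$ is 1-Lipschitz and $g\in\mathcal B_{L-1}$ is $s'$-tight for some $s'\ne s$. These are the profiles whose pattern has just changed. We say that $z$ is *dominated* by a set $\mathcal E$ if some $\tilde z\in\mathrm{conv}\,\mathcal E$ satisfies $\xi(z)=\xi(\tilde z)$ and $a(z)\le a(\tilde z)$ entrywise.

**Lemma 2.** *Let $0\le L\le\infty$. Every $s$-tight $z\in\mathcal B_L$ is dominated (i) by $\mathcal G$, and (ii) by $\mathcal G_s\cup\mathcal H_s^L$.*

*Proof.* Take $D=D_*$ for (i) and $D=D_s$ for (ii). Fix $\psi=c^T\xi+b^Ta$ with $c\in\mathbb R^{2k}$ and $b\ge0$, and let $K\ge\|c\|_1+\|b\|_1$. We first show that the affine function $\Phi=\psi-KD$ satisfies

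$$\Phi(\varphi(g))\le\Phi(g)\quad\text{if }g\in\mathcal B_\infty,\ D(g)<1,\ \mathrm{Lip}(\varphi)\le1.\tag{7}$$

The displacement $\delta(t)=\varphi(t)-t$ is nonincreasing, and we may assume that $\delta(3k)=0$. Every rod counted in $D$ has its prescribed orientation in $g$. Its defect therefore increases by the drop of $\delta$ across the interval that it covers. Let $\eta=D(\varphi(g))-D(g)\ge0$ be the sum of these drops. By (P), we have $0\le\delta\le\eta$ at all bar tails and $\delta\ge0$ at all key samples. Thus, each $\xi_i$ changes by at most $\eta$ and each $a_j$ increases by at most $\eta$. This proves (7).

By (4), the set

$$\mathcal E=\mathcal G\cup-\mathcal G\cup\{\varphi(g):g\in\mathcal B_{L-1},\ D(g)\ge1,\ D(-g)\ge1,\ \mathrm{Lip}(\varphi)\le1\}$$

is compact. We claim that $\Phi\le\max_{\mathcal E}\Phi$ on $\mathcal B_i$ for every finite $i\le L$. This is clear for $i=0$. If $g\in\mathcal B_{i-1}$, then either $\varphi(g)\in\mathcal E$, or (7) applies to one of the pairs $(\varphi,g)$ and $(\varphi(-\,\cdot),-g)$. The claim follows by induction. When $L=\infty$, it extends to $\mathcal B_\infty$ by continuity.

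Since $D(z)=0$, we obtain $\psi(z)\le\max_{\mathcal E}(\psi-KD)$. Let $K\to\infty$. By compactness, $\mathcal E^0=\mathcal E\cap\{D=0\}$ is nonempty and $\psi(z)\le\max_{\mathcal E^0}\psi$. As this holds for all $c$ and all $b\ge0$, the separation theorem shows that $z$ is dominated by $\mathcal E^0$.

It remains to identify $\mathcal E^0$. It contains no element of $-\mathcal G$. Suppose that it contains an element $\varphi(g)$ of the third set. Every rod counted in $D$ then has full length in $g$. After a change of sign, bar 0 has zero defect in $g$, so (P) gives $D_*(g)=0$. In case (i), this contradicts $D(g)\ge1$. In case (ii), it shows that $g$ is $s'$-tight with $s'\neq s$, so that $\varphi(g)\in\mathcal H_s^L$. □

Let $\mathcal U_s^L$ be the convex hull of the input registers of the elements of $\mathcal H_s^L$, together with $u_0$ if $s=o$. We now show that every change of pattern performs exactly one transition.

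**Lemma 3.** *Let $z\in\mathcal H_s^L$ with $L\le\infty$. Then there are a transition $(s',j)$ with $s=(s')^j$ and matrix $A$, and a vector $u\in\mathcal U_{s'}^{L-1}\cap\Delta$, such that $z=Z_s(Au,0,a(z))$ and $a(z)\le0$.*

*Proof.* Write $z=\varphi(g)$ with $g=Z_{s'}(\alpha,\beta,a)\in\mathcal B_{L-1}$ and $s'\ne s$. Define

$$P=\sum_j\max(a_j,0),$$

which is convex and nondecreasing in $a$. Lemma 2(i) shows that every tight profile satisfies $\Sigma\xi=1$ and $P\le5/4$.

*Step 1: exactly one key is reversed.* Let $-\gamma\le0$ be the smallest value of $g$ at a bar tail. The nonincreasing function $\delta=\varphi-\mathrm{id}$ has no drop across any bar. By (P) and our normalization, it vanishes on $[-\gamma,3k]$ and is nonnegative to the left of this interval. Hence, $\xi(z)=\xi(g)$ and $a(z)\le a$.

If key $j$ is reversed, then $\delta$ drops by 2 across $[-a_j,1-a_j]$. Since $\delta$ is 2-Lipschitz, it is strictly decreasing on that interval, which must therefore lie to the left of $-\gamma$. Moreover, its midpoint moves to the right by at least 1. Thus,

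$$a_j\ge1+\gamma,\qquad a_j(z)\le a_j-1.$$

Because $P(g)\le5/4$, only one key is reversed, and

$$P(z)\le P(g)-1\le\tfrac14.\tag{8}$$

In particular, $z$ has input register $\beta$ and output register $\alpha$.

*Step 2: the reversal occurs with no slack.* Define the *excess* of a tight profile as $P$ minus the sum of its output register. Generators have zero excess. Let $\varepsilon\ge0$ be the least nonnegative upper bound on the excess over all the sets $\mathcal H_s^\infty$. It is finite by (5).

By Lemma 2(ii), $g$ is dominated by a convex combination of elements of $\mathcal G_{s'}$ and $\mathcal H_{s'}^{L-1}$. Let $\theta$ be the total weight of the latter. Applying (8) to them gives

$$1\le P(g)\le\tfrac14\theta+\tfrac54(1-\theta),$$

so $\theta\le1/4$. The excess of $g$ is therefore at most $\varepsilon/4$. Every entry of $\alpha$ is at least $-\gamma/(2k)$, so $1-\Sigma\beta=\Sigma\alpha\ge-\gamma/2$. It follows that

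$$1+\gamma\le P(g)\le\Sigma\beta+\tfrac\varepsilon4\le1+\tfrac\gamma2+\tfrac\varepsilon4.\tag{9}$$

Hence, $\gamma\le\varepsilon/2$. By (8) and (9), the excess of $z$ satisfies

$$P(z)-\Sigma\alpha\le\gamma+\tfrac\varepsilon4\le\tfrac34\varepsilon.$$

This estimate applies to every element of every $\mathcal H_s^\infty$, so $\varepsilon=0$.

Now (9) gives $\gamma=0$ and $P(g)=\Sigma\beta=1$. Both registers are nonnegative, so $\alpha=0$ and $\beta\in\Delta$. By (8), $a(z)\le0$. We have shown that every element of every $\mathcal H_s^\infty$ has its input register in $\Delta$, a zero output register, and $a\le0$. The seed has these properties too.

*Step 3: the register is multiplied by $A$.* In the combination that dominates $g$, only the generators (6) contribute to $\beta$. Since $\Sigma\beta=1$, their total weight is $4/5$. Since $a_j\ge1$, all of this weight falls on generators with the index $j$. The transition $(s',j)$ therefore exists, and its generators have the weighted average

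$$Z_{s'}\big(-\tfrac14u,\ \tfrac54Au,\ \tfrac54e_j\big)$$

for some $u\in\Delta$. The remaining weight $1/5$ falls on profiles whose average input register is some $u'\in\mathcal U_{s'}^{L-1}$. Then $0=\alpha=(u'-u)/5$ and $\beta=Au$. □

**Proposition 1** (Simulation)**.** *Let $v\in\Delta$ and $L<\infty$.*

1. *If $v\in A_J\mathcal O_L$, then $\boldsymbol y(v)$ is the profile of a network of folds with $C=1$ and width at most $d+1$.*
2. *If $\boldsymbol y(v)\in\mathcal B_L$, then $v\in A_J\,\mathrm{conv}\,\mathcal O_L$.*
3. *Item 2 also holds for $L=\infty$ if $A_1,\dots,A_{J-1}$ are strict contractions of $\Delta$ for a common norm on the vectors of sum zero.*

*Proof.* For a transition $(s,j)$ with matrix $A$ and for $u\in\Delta$, we have

$$\Big|\tfrac15Z_s(u,0,0)+\tfrac45Z_s\big(-\tfrac14u,\tfrac54Au,\tfrac54e_j\big)\Big|=|Z_s(0,Au,e_j)|=Z_{s^j}(Au,0,0).$$

The second profile on the left is a convex combination of input coordinates. One fold whose weights have unit $\ell_1$-norm thus performs the transition, while $d$ further neurons copy the input to the next layer. Starting from the seed, we apply $A_j$ for $j<J$ through $(o,j)$ followed by $(o^j,j)$, and we finish with $(o,J)$. This proves Item 1.

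Now let $\boldsymbol y(v)\in\mathcal B_L$ with $L\le\infty$. No generator has the pattern $o^J$, so Lemma 2(ii) gives $v\in\mathcal U_{o^J}^L$. Lemma 3 yields

$$\mathcal U_{o^j}^L\subset A_j\,\mathcal U_o^{L-1},\qquad \mathcal U_o^L\subset\mathrm{conv}\Big(\{u_0\}\cup\bigcup_{j<J}A_j\,\mathcal U_o^{L-2}\Big).\tag{10}$$

For finite $L$, induction gives $\mathcal U_o^L\subset\mathrm{conv}\,\mathcal O_L$, and Item 2 follows.

For $L=\infty$, the compact convex set $\mathrm{conv}\,\mathcal O_\infty$ contains $u_0$ and is invariant under $A_j$ for $j<J$. Let $h$ be the supremum of the distance to this set over $\mathcal U_o^\infty\subset\Delta$. If $\kappa<1$ is the contraction ratio, then (10) gives $h\le\kappa h$. Hence, $h=0$, which proves Item 3. □

## 4. DEEP-SPLINE UNDECIDABILITY THEOREM

Fix a deterministic one-tape Turing machine whose input $n$ is written in unary. We first adapt the textbook reduction to Post's correspondence problem [19].

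A configuration is a word between the markers $\vdash$ and $\dashv$ that contains exactly one state symbol. The initial one is $\vdash\mathsf S_01^n\dashv$. The machine is described by finitely many rewriting rules $V\to V'$, with one state symbol on each side. Exactly one rule applies to a nonhalting configuration, and none applies to a halting one. We add two groups of rules:

- $b\,\mathsf S_{\rm acc}\to\mathsf S_{\rm acc}$ and $\mathsf S_{\rm acc}b\to\mathsf S_{\rm acc}$, for the accepting state and every tape symbol or marker $b$;
- $\mathsf S_*\to\mathsf S_*1$ and $\mathsf S_*\to\mathsf S_0$, for a new state $\mathsf S_*$.

A *tile* is a pair of nonempty words, its top and its bottom. We take a tile $(V,V')$ for each rule, a copy tile $(b,b)$ for each tape symbol, each marker and a new symbol $\#$, and the closing tile $(\mathsf S_{\rm acc}\#\#,\#)$. The *start tile* is $(\mathsf S_*,\mathsf S_0)$.

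Let $W_0$ be the word $\vdash\mathsf S_*\dashv\#$, and let $\pi(n)=n(n+7)/2+2$. A finite or infinite sequence $\omega$ of tiles is an *$n$-solution* if the start tile occurs at position $\pi(n)$ and nowhere else, and if the concatenated words satisfy

$$\mathrm{top}(\omega)=W_0\,\mathrm{bot}(\omega).\tag{11}$$

**Lemma 4.** *If the machine accepts $n$ after $T$ steps, then there is a finite $n$-solution, and every $n$-solution has at least $T$ tiles. If it runs forever, then there is an infinite $n$-solution but no finite one. If it rejects, then there is no $n$-solution.*

*Proof.* Suppose that a prefix $\omega'$ of a solution of (11) satisfies $W_0\,\mathrm{bot}(\omega')=\mathrm{top}(\omega')\,W\#$, where $W$ is a nonaccepting configuration. This holds for the empty prefix. The tops of the next tiles must spell $W\#$. Since rule tiles contain no $\#$, these tiles are copy tiles and exactly one rule tile. Their bottoms spell $W'\#$, where $W'$ results from $W$ by that rule. A solution thus follows a sequence of rewritings, one round at a time, until the accepting state appears. Conversely, every sequence of rewritings yields such prefixes.

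The round for $\vdash\mathsf S_*1^i\dashv$ has $i+4$ tiles. The first start tile is therefore at position $\pi(n)$ exactly when the machine is started on $1^n$. If the machine rejects, then some round cannot be completed. If it runs forever, then the rounds never end and their concatenation satisfies (11). If it accepts, then the erasing rules reduce $W$ to $\mathsf S_{\rm acc}$ and the closing tile completes a finite solution. Each step of the machine takes one round. □

**Theorem 1** (Training decides the outcome of any computation)**.** *From a deterministic one-tape Turing machine, one can compute points $\boldsymbol x_1,\dots,\boldsymbol x_M\in\mathbb Q^d$ and, for each input $n$, labels $\boldsymbol y_n\in\mathbb Q^M$. The points do not depend on $n$, and the following holds for every admissible cost $\nu$.*

- *(a) If the machine accepts $n$ after $T$ steps, then $C^*(\boldsymbol y_n)=1$. The infimum is attained by a network of folds of width at most $d+1$. Every minimizer has at least $T$ nonlinear layers.*
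- *(b) If it runs forever, then $C^*(\boldsymbol y_n)=1$ and $\boldsymbol y_n$ is a limit of profiles of networks with $C=1$. The infimum is not attained.*
- *(c) If it rejects, then $C^*(\boldsymbol y_n)>1$ and $\boldsymbol y_n$ is not a limit of profiles of networks with $C\le1$.*

*Moreover, there is a fixed vector $\mu$ such that Problem (1), with $\lambda=160$ and labels $\boldsymbol y_n+\mu$, has the minimum $162$ and the same minimizers in case (a), the unattained infimum $162$ in case (b), and a larger infimum in case (c).*

*Proof.* Encode the symbols by distinct strings of equal length over the digits 1 and 2. For a finite or infinite word $W$, let $[W]\in[0,1)$ be the number with the resulting base-100 expansion. This map is injective. For a finite nonempty word $V$, we have $[VW]=[V]+\kappa_V[W]$, where $\kappa_V>0$ and $[V]+\kappa_V\le0.04$.

With a finite or infinite sequence $\omega$ of tiles, we associate

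$$p=[\mathrm{top}(\omega)],\qquad q=[\mathrm{bot}(\omega)],\qquad r=\sum_{i:\ \omega_i\text{ is the start tile}}100^{-i}.$$

We take $k=8$ and set

$$u(\omega)=(p,q,r,p^2,pq,q^2,r^2,\ast)\in\Delta,$$

where $\ast$ makes the entries sum to one. Let $u_0$ correspond to the empty sequence, and number the tiles $1,\dots,J-1$.

Prepending tile $j$ replaces each of $p,q,r$ by an affine function of itself, whose coefficients are nonnegative and sum to at most $0.04$. It therefore replaces each of the first seven entries of $u(\omega)$ by an affine function of these seven entries, with the same property. This defines an affine map of $\Delta$ into itself, and hence a rational matrix $A_j$. It is a strict contraction for the maximum norm of the first seven entries.

The set $\mathcal O_L$ consists of the vectors $u(\omega)$ for which $\omega$ has at most $L$ tiles. The finite and infinite sequences form a compact space in which the finite ones are dense, and $u$ is continuous on it. Thus, $\mathcal O_\infty$ consists of all the vectors $u(\omega)$.

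Let $Q$ be the affine function on $\Delta$ obtained by expanding $(p-[W_0]-\kappa_{W_0}q)^2$ in the above monomials. Then $|Q|\le2$ on $\Delta$. Also, $Q(u(\omega))\ge0$, with equality exactly when (11) holds. With $\rho=100^{-\pi(n)}$, we define

$$A_Ju=\Big(\frac{u_3}4,\frac{u_7}4,\frac{2+Q(u)}8,0,0,0,0,\ast\Big),\qquad v_n=\Big(\frac\rho4,\frac{\rho^2}4,\frac14,0,0,0,0,\ast\Big).$$

We take the points of Section 3 and the labels $\boldsymbol y_n=\boldsymbol y(v_n)$.

An $n$-solution $\omega$ satisfies $A_Ju(\omega)=v_n$. Conversely, suppose that $v_n$ is a convex combination of vectors $A_Ju(\omega)$. The corresponding average of $(r-\rho)^2+Q(u(\omega))$ is zero, so every $\omega$ of positive weight is an $n$-solution. By Proposition 1, for all $L\le\infty$,

$$\boldsymbol y_n\in\mathcal B_L\ \Longrightarrow\ \text{there is an $n$-solution with at most $L$ tiles.}\tag{12}$$

The two samples of bar 0 are at distance $80$ and their labels differ by $80$. Hence, $C^*(\boldsymbol y_n)\ge1$ in all cases.

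In case (a), Lemma 4 and Proposition 1 provide the announced network. The bound on the number of nonlinear layers follows from Lemma 1, (12), and Lemma 4.

In case (c), (12) gives $\boldsymbol y_n\notin\mathcal B_\infty$. Since this set is closed, $\boldsymbol y_n\notin c\mathcal B_\infty$ for some $c>1$. Lemma 1 gives both claims.

In case (b), Lemma 1 and (12) exclude an interpolant with $C=1$. Applied to the prefixes of an infinite $n$-solution, Proposition 1 gives networks with $C=1$ whose profiles tend to $\boldsymbol y_n$. To interpolate exactly, choose $\mathbf w$ with $\|\mathbf w\|_1=1$ that separates distinct data points. By linear-spline interpolation, each residual is the profile of

$$\boldsymbol x\mapsto b+\sum_mc_m|\mathbf w^T\boldsymbol x-\mathbf w^T\boldsymbol x_m|,$$

where $\|\mathbf c\|_1$ tends to zero with the residual. We compute these folds alongside the network and add an output layer with weights $(1,\mathbf c)$. The result interpolates $\boldsymbol y_n$ with $C=1+\|\mathbf c\|_1$. Thus, $C^*(\boldsymbol y_n)=1$.

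Finally, let $\mu$ be $1$ at the head of bar 0, $-1$ at its tail, and $0$ elsewhere. For a network $f$ with profile $z$, the objective in (1) equals

$$\|z-\boldsymbol y_n\|_2^2+2\big(80\,C(f)-\mu^Tz\big)+162.$$

The first two terms are nonnegative. They vanish exactly when $z=\boldsymbol y_n$ and $C(f)=1$. Along a sequence of networks, they tend to zero exactly when $z\to\boldsymbol y_n$ and $C(f)\to1$, which implies that $\boldsymbol y_n\in\mathcal B_\infty$. The last assertion follows. □

**Corollary 1.** *There is one finite set of rational points for which, under every admissible cost, each of the following questions about rational labels is undecidable.*

1. *Does a network with $C\le1$ interpolate the labels?*
2. *Do networks with $C\le1$ approximate them arbitrarily well?*
3. *Does (3) have a minimizer? Does (1), with $\lambda=160$?*

*Moreover, no total computable function of the labels bounds the least depth, or the least number of knots, of a minimizer whenever one exists.*

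*Proof.* Apply Theorem 1 to a machine that, on input $n$, runs the $n$th machine on the empty tape and returns its verdict. Any machine can be modified so that it accepts whenever it halts. Questions 1 and 3 then decide whether it halts, and a computable size bound would bound its running time. If it is modified to reject whenever it halts, then Question 2 decides whether it runs forever. □

**Remark 1.** *If the points may vary as well, then Question 1 is undecidable with $M=46$.* Indeed, it is undecidable whether five given pairs of words admit a nonempty finite sequence with equal top and bottom [23]. Prepending a pair acts on the six quadratic monomials in $(p,q,1)$ by a nonnegative matrix. Divide these matrices by a common constant so that their column sums are at most one, and collect the remainder in an absorbing seventh coordinate. Add an eighth coordinate with a zero row and the same column as the monomial $1$, and set $u_0=e_8$. The form $Q=u_{pp}-2u_{pq}+u_{qq}+u_8$ is nonnegative on every $\mathcal O_L$ and vanishes exactly at the solutions. Items 1 and 2 of Proposition 1 now apply with $k=8$, $J=6$, $A_6u=(\frac12+\frac Q4,\frac12-\frac Q4,0,\dots,0)$, and $v=(\frac12,\frac12,0,\dots,0)$.

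The bound of $M$ knots per neuron in [3, 4] thus has no computable counterpart for the whole network in this setting. In case (a), one knot per neuron and a constant width suffice, yet the depth of every minimizer is at least the running time of the machine.

We close by showing that, for the Lipschitz cost, Corollary 1 cannot be strengthened to a prescribed positive tolerance.

**Proposition 2.** *Let $\nu=\mathrm{Lip}$. For rational data, the infimum of the Euclidean fitting error over networks with $C\le1$ can be computed to any prescribed accuracy.*

*Proof.* By Lemma 1, this infimum is $\mathrm{dist}(\boldsymbol y,\mathcal B_\infty)$. For each ordering of the entries of $g$, the conditions (4) are linear. Hence, for finite $L$, the set $\mathcal B_L$ is a computable rational polytope modulo constants. Given a rational $\tau\in(0,1]$, we can therefore find an $L$ such that $\mathcal B_{L+1}$ lies within distance $\tau^2$ of $\mathcal B_L$.

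Let $V(z)=\sum_{m<m'}|z_m-z_{m'}|$. By (5), we can compute a bound $R\ge1$ for $V$ on $\mathcal B_\infty$, and $R$ also bounds $\mathrm{dist}(\cdot,\mathcal B_L)$ there. We claim that the convex function

$$F=\mathrm{dist}(\cdot,\mathcal B_L)^2+3(R+M)\tau V$$

satisfies $F(\varphi(g))\le F(g)$ for $g\in\mathcal B_\infty$ and 1-Lipschitz $\varphi$. Its maximum over $\mathcal B_\infty$ is then attained on $\mathcal B_0$. This gives $\mathrm{dist}(\cdot,\mathcal B_L)^2\le3(R+M)R\tau$ on $\mathcal B_\infty$ and proves the proposition.

Since $F$ is even, we may assume that $\varphi(\max g)\ge\varphi(\min g)$. Up to a constant, $\varphi(g)=g-\eta\,h(g)$, where $h:\mathbb R\to[0,1]$ is continuous and nondecreasing. Here, $\eta$ is the loss of distance between the two extreme entries of $g$, so $0\le\eta\le V(g)-V(\varphi(g))$. Let $z$ be the point of $\mathcal B_L$ nearest to $g$, and put $e=g-z$.

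If $\eta\ge\tau$, then $\mathrm{dist}(\varphi(g),\mathcal B_L)^2\le(\|e\|_2+\tau^2)^2\le\|e\|_2^2+3R\tau\eta$.

If $\eta<\tau$, let $z'=(\mathrm{id}+\tau h)^{-1}(z)\in\mathcal B_{L+1}$. Since $e$ is normal to $\mathcal B_L$ at $z$, we have $e^T(z'-z)\le R\tau^2$, that is, $e^Th(z')\ge-R\tau$. Monotonicity gives $(e+\tau h(z'))^T(h(g)-h(z'))\ge0$, so $e^Th(g)\ge-(R+M)\tau$. Therefore,

$$\mathrm{dist}(\varphi(g),\mathcal B_L)^2\le\|e-\eta h(g)\|_2^2\le\|e\|_2^2+3(R+M)\tau\eta.$$

The claim follows in both cases. □

## 5. CONCLUSION

We have shown that the training of deep spline networks of free depth and width under the $\ell_\infty$ product bound encodes arbitrary computations on a fixed set of samples. Interpolability, approximability, and the existence of a minimizer are all undecidable, and optimal networks obey no computable size bound. This holds for every activation cost that dominates the Lipschitz constant and equals one on folds, including a second-order total-variation cost. The results are worst-case statements about exact optimality. They do not cover the particular norm and the $\ell_1$ bound of [3], monotone activations, or penalties that are summed over the layers.
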